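\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noadjust]{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cR}{\check{R}}

\begin{document}
\title{The eigenvalue $-1$ of one-dimensional random geometric graphs and the fifth Painlev\'e equation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the random geometric graph (RGG) with $n$ nodes on the circle and any connection radius that tends to zero. We find the exact asymptotic proportions of the adjacency eigenvalues that lie below, at and above $-1$. In the thermodynamic regime, with average degree $\gamma$, all three are expressed through one solution of the fifth Painlev\'e equation in the variable $\gamma$. This gives, for every $\gamma$, the mass of the atom at $-1$ of the limiting eigenvalue distribution (LED). When the average degree $a_n$ diverges, the proportions tend to $5/16$, $3/8$ and $5/16$. In that case, for a fixed regularization parameter, an asymptotic proportion $3/8$ of the eigenvalues of the regularized normalized Laplacian equal $1+(1+o(1))/a_n$, and the Kolmogorov distance between its spectrum and that of the grid is at least $3/16-o(1)$ in probability. The proofs relate the RGG to the loop model of critical planar percolation on a cylinder.
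\end{abstract}

\section{Introduction}

\IEEEPARstart{E}{xact} information on the eigenvalues of random geometric graphs (RGGs) is scarce. These graphs are full of short cycles, so the recursions that describe the spectra of locally tree-like networks do not apply to them.

We work in dimension one. Let $\mathcal{X}_n$ consist of $n$ independent uniform points on the circle $\mathbb{R}/\mathbb{Z}$. The graph $G(\mathcal{X}_n,r_n)$ has an edge between any two distinct points at distance at most $r_n$, where $r_n\to0$. Its average degree is asymptotic to $a_n=2nr_n$. In the thermodynamic regime, $a_n\to\gamma\in(0,\infty)$. In the connectivity regime, $a_n$ grows at least logarithmically; our results for that regime only need $a_n\to\infty$. Replacing $\mathcal{X}_n$ by a set $\mathcal{D}_n$ of $n$ equally spaced points gives the deterministic geometric graph (DGG).

In \cite{rai,hca,hca2}, the spectrum of the RGG is compared with that of the DGG. In particular, Hamidouche, Cottatellucci and Avrachenkov \cite{hca} show that the limiting eigenvalue distribution (LED) of the normalized Laplacian is a Dirac mass in the connectivity regime. For the thermodynamic regime, they note that no explicit expression is known, and they use the eigenvalues of the one-dimensional DGG as an approximation. In \cite{bordenave}, the LED of the adjacency matrix is shown to exist in this regime and its moments are written as sums of integrals. Fluctuations around it are studied in \cite{hno}. However, these results do not evaluate the limiting distribution function.

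The most visible feature of that function is a jump at $-1$ \cite{bej}, which the DGG misses. Part of the jump is due to twins, that is, adjacent nodes with the same other neighbors \cite{ngb,dk}. In dimension one, twins contribute $(1-e^{-3\gamma/2})/3$. This is only a lower bound, since eigenvectors of arbitrarily large support also contribute. For sparse Erd\H{o}s--R\'enyi graphs, the main atom, at $0$, is known exactly \cite{bls}. We know of no such formula for an RGG.

Here we compute the limiting distribution function on both sides of $-1$ for every $\gamma$. The answer is a Painlev\'e V function of the average degree. The jump increases with $\gamma$ and tends to $3/8$, whereas twins account for $1/3$. We then deduce that, in the connectivity regime, the Dirac mass of \cite{hca} has an inner structure that the DGG does not reproduce. We do not determine the rest of the LED, and we make no claim in higher dimensions.

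The proof expresses the nullity and the signature of the shifted adjacency matrix through the dense $O(1)$ loop model, which encodes critical bond percolation. It draws on several earlier ideas. Over $\mathbb{F}_2$, nullities of chord intersection matrices are known to count circuits \cite{cl,traldi}. For the loop model and the associated spin chain, the explicit polynomial solutions of Baxter's equation, and their use to differentiate the leading eigenvalue, go back to \cite{fsz,stroganov}. Povolotsky \cite{pov1,pov2} used them to find loop densities on lattice cylinders of fixed circumference. The number $3/8$ occurs in this model as the probability that two neighboring boundary points of a half-plane are linked \cite{romik}. Painlev\'e VI appears in the correlations of the related XYZ chain \cite{hr}, and our deformation argument is the classical isomonodromic one \cite{jm}. What we add is the link with RGGs, the formula for the signature, and the solution of the model in the continuum limit that the thermodynamic regime requires.

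\section{Spectral Analysis}
\label{sec:main}

Let $\bA$ be the adjacency matrix of $G(\mathcal{X}_n,r_n)$ and let $\bM=\bA+\bI$. Denote by $K_-$, $K_0$ and $K_+$ the numbers of eigenvalues of $\bA$ that are smaller than, equal to and larger than $-1$. Thus $K_0$ is the nullity of $\bM$ and $K_+-K_-$ is its signature.

Our formulas involve the equation
\begin{equation}
\label{eq:ode}
(9-Y^2)(\gamma^2Y''+\gamma Y')+\gamma^2Y\,Y'^2=(Y-1)(9-Y)+\tfrac{3}{16}\gamma^2Y(9-Y^2)^2,
\qquad Y(0)=1,\quad Y'(0)=-1 .
\end{equation}
It has exactly one formal power series solution $Y=\sum_k y_k\gamma^k$, because the terms of order $k\ge2$ express $8(k^2-1)y_k$ through earlier coefficients. The substitution $w=(Y-3)/(Y+3)$ turns (\ref{eq:ode}) into the fifth Painlev\'e equation with parameters $(\frac29,-\frac1{18},0,\frac{27}{8})$,
\begin{equation*}
w''=\Big(\frac1{2w}+\frac1{w-1}\Big)w'^2-\frac{w'}{\gamma}+\frac{(w-1)^2}{\gamma^2}\Big(\frac{2w}{9}-\frac1{18w}\Big)+\frac{27}{8}\,\frac{w(w+1)}{w-1}.
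\end{equation*}

\begin{theorem}
\label{th:main}
The series $Y$ converges near $0$ and continues analytically along $[0,\infty)$. Define
\begin{equation}
\label{eq:kappa}
\kappa_0(\gamma)=\frac{3}{4\gamma^2}\int_0^\gamma t\,\big(1-Y(t)^2\big)\,dt,\qquad
\varsigma(\gamma)=\frac{1-Y(\gamma)}{\gamma},\qquad
\kappa_\pm=\frac{1-\kappa_0\pm\varsigma}{2}.
\end{equation}
For the RGG on the circle with $n\ge1$ and $0<r_n<1/2$, and for every $z>0$, both inequalities
\begin{equation}
\label{eq:finite}
\Big|\frac{K_\pm}{n}-\kappa_\pm(a_n)\Big|\le r_n+\frac{1+z}{\sqrt n}
\end{equation}
hold with probability at least $1-4e^{-2z^2}$. In particular, if $a_n\to\gamma\in(0,\infty)$, then almost surely
\begin{equation*}
\tfrac1n(K_-,K_0,K_+)\longrightarrow\big(\kappa_-(\gamma),\kappa_0(\gamma),\kappa_+(\gamma)\big).
\end{equation*}
\end{theorem}

In the thermodynamic limit all components are finite, and the LED of $\bA$ is the average of their spectra. Hence $\kappa_-$, $\kappa_0$ and $\kappa_+$ are the masses that it gives to $(-\infty,-1)$, $\{-1\}$ and $(-1,\infty)$. The error in (\ref{eq:finite}) tends to zero whenever $r_n\to0$. The connectivity regime is therefore governed by the behavior of $Y$ at infinity, which we describe next.

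\begin{theorem}
\label{th:conn}
The function $Y$ decreases strictly from $1$ to $0$, and $\kappa_0$ increases strictly from $0$ to $3/8$. As $\gamma\to\infty$,
\begin{equation*}
\kappa_0(\gamma)=\frac38-\frac{2}{9\gamma^2}+O(\gamma^{-4}),\qquad \varsigma(\gamma)=\frac1\gamma+O(\gamma^{-3}).
\end{equation*}
Consequently, if $a_n\to\infty$ and $r_n\to0$, then $\frac1n(K_-,K_0,K_+)\to(\frac5{16},\frac38,\frac5{16})$ almost surely.
\end{theorem}

We turn to the regularized normalized Laplacian of \cite{hca},
\begin{equation*}
\hat{\mathcal{L}}(\mathcal{X}_n)=\bI-\bD_\alpha^{-1/2}\Big(\bA+\frac{\alpha}{n}\one\one^T\Big)\bD_\alpha^{-1/2}.
\end{equation*}
Here $\one$ is the all-ones vector and $\bD_\alpha$ is the diagonal matrix of the degrees increased by $\alpha\ge0$. If $\alpha=0$, its zero diagonal entries are replaced by $1$. The matrix $\hat{\mathcal{L}}(\mathcal{D}_n)$ is defined in the same way, and $F^{\hat{\mathcal{L}}}$ denotes the empirical spectral distribution function of $\hat{\mathcal{L}}$.

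\begin{theorem}
\label{th:lap}
Let $a_n\to\infty$ and $r_n\to0$. Fix $\alpha\ge0$ and $0<\epsilon<1/2$, and put $I_\epsilon=[1+\frac{1-\epsilon}{a_n},\,1+\frac{1+\epsilon}{a_n}]$. On each side of $I_\epsilon$, the proportion of the eigenvalues of $\hat{\mathcal{L}}(\mathcal{X}_n)$ lies between
\begin{equation*}
\frac5{16}-\frac{1}{\log_2(1/(2\epsilon))}-o(1)\qquad\text{and}\qquad\frac5{16}+o(1),
\end{equation*}
where $o(1)$ tends to zero in probability. For $\hat{\mathcal{L}}(\mathcal{D}_n)$, the proportion inside $I_\epsilon$ is at most $2\epsilon+o(1)$. Consequently,
\begin{equation*}
\sup_x\big|F^{\hat{\mathcal{L}}(\mathcal{X}_n)}(x)-F^{\hat{\mathcal{L}}(\mathcal{D}_n)}(x)\big|\ge\frac3{16}-o(1).
\end{equation*}
\end{theorem}

Thus the convergence in L\'evy distance stated in \cite{hca} cannot be strengthened to uniform convergence of the distribution functions.

The theorems rest on two lemmas. For the first, let $X\subset\mathbb{R}$ be finite, with no two points at distance exactly $r$, and let $\bM_X$ be the matrix with entries $1\{|x-x'|\le r\}$, $x,x'\in X$. Call $x-r$ and $x$ the two \emph{ports} of $x\in X$, and cut the line at all the ports. A cut at $y$ creates two ends, $y^-$ on its left and $y^+$ on its right. For every $x\in X$, glue $(x-r)^-$ to $x^-$ and $(x-r)^+$ to $x^+$. The segments then form some closed loops and one open curve, which we orient from $-\infty$ to $+\infty$. A passage from the port $x-r$ to the port $x$ is a \emph{forward jump}, and the opposite passage is a \emph{backward jump}. Every jump reverses the direction of motion.

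\begin{lemma}
\label{lem:loops}
The nullity of $\bM_X$ is the number of closed loops. Twice its signature is the number of forward jumps minus the number of backward jumps of the open curve.
\end{lemma}

The second lemma solves a lattice version of the problem. Fix $m\ge1$ and $0<p<1$. Make each integer a node independently with probability $p$, and join two nodes if their distance is at most $m$. Let $\kappa^{(m)}$ and $\varsigma^{(m)}$ be the nullity and the signature of $\bM$ per node, in the limit of a long interval. These limits exist by the ergodic theorem, since all components are finite. Write
\begin{equation*}
p=\frac{\sin(\theta/3)}{\sin((\pi+\theta)/3)},\quad 0<\theta<\pi,\qquad
q(\theta)=\frac{\sqrt3}{2}+\frac{9}{2\sin\theta}-\frac32\Big(\cot\frac\theta3+\cot\frac{\pi-\theta}{3}\Big),
\end{equation*}
and define
\begin{align*}
Y_m&=1-2mp\,\varsigma^{(m)}, & S&=\tfrac1{18}m(m+1)\sin\theta\,\big(\sqrt3\,p\,\kappa^{(m)}-q(\theta)\big),\\
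Z&=\tfrac1{36}(m+1)Y_m\big(1-(m+1)Y_m\big), & \Delta&=S-Z(1-\cos\theta).
\end{align*}

\begin{lemma}
\label{lem:lattice}
For all $m\ge1$ and $0<\theta<\pi$,
\begin{align}
\frac{dS}{d\theta}&=Z\sin\theta,\label{eq:lat1}\\
\Big(\sin\theta\,\frac{dY_m}{d\theta}\Big)^2-(Y_m-1)^2&=\frac{144\,\Delta}{(m+1)^2}\Big(\frac{m(m+1)}{2}+2Z+\Delta\Big).\label{eq:lat2}
\end{align}
\end{lemma}

Theorem~\ref{th:main} follows by letting $m\to\infty$ with $p=\gamma/(2m)$. All proofs are in the appendices.

\section{Numerical Evaluation}

We test the formulas of Section~\ref{sec:main} against exact enumeration. These checks are not used in the proofs. Equation (\ref{eq:ode}) gives $Y=1-\gamma+\frac{\gamma^2}{2}-\frac{\gamma^3}{8}-\frac{\gamma^4}{48}+\frac{\gamma^5}{24}+O(\gamma^6)$, and therefore
\begin{equation*}
\kappa_0=\frac\gamma2-\frac{3\gamma^2}{8}+\frac{3\gamma^3}{16}-\frac{11\gamma^4}{192}+O(\gamma^5),\qquad
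\varsigma=1-\frac\gamma2+\frac{\gamma^2}{8}+\frac{\gamma^3}{48}+O(\gamma^4).
\end{equation*}

Twins contribute $\frac13(1-e^{-3\gamma/2})=\frac\gamma2-\frac{3\gamma^2}{8}+\frac{3\gamma^3}{16}-\frac{9\gamma^4}{128}+O(\gamma^5)$ to the nullity. The only component with at most five nodes and a further kernel vector is the path on five nodes, with the vector $(1,-1,0,1,-1)$. In units of the radius, its four gaps range over a polytope of volume $5/24$. It adds $\frac5{24}(\gamma/2)^4$, and indeed $-\frac9{128}+\frac5{384}=-\frac{11}{192}$.

There are $e^{-\gamma/2}$ components per node. Those with at most four nodes have signature $1$, except the path on four nodes, which has signature $2$ and a polytope of volume $1/3$. The sum $e^{-\gamma/2}+\frac13(\gamma/2)^3$ agrees with $\varsigma$ to third order.

Finally, for $m=1$ all components of the lattice model are paths, so that
\begin{equation*}
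\kappa^{(1)}=\frac{p(1-p)}{1+p+p^2},\qquad \varsigma^{(1)}=\frac1{1+p+p^2}.
\end{equation*}
At $p=1/2$, both sides of (\ref{eq:lat1}) equal $1/294$ and both sides of (\ref{eq:lat2}) equal $-736/2401$.

\appendices

\section{Proof of Lemma~\ref{lem:loops}}

Write $\bM=\bM_X$. For $u\in\mathbb{R}^X$, let $g_u(y)$ be the sum of $u$ over $X\cap(y,y+r)$. This function is constant on each segment and vanishes on the two unbounded ones. It increases by $u(x)$ at $x-r$ and decreases by $u(x)$ at $x$. Conversely, a function that is constant on segments, vanishes on the unbounded ones and has opposite increments at the two ports of each point equals $g_u$ for a unique $u$. Moreover,
\begin{equation}
\label{eq:window}
(\bM u)(x)=g_u((x-r)^-)+g_u(x^-)=g_u((x-r)^+)+g_u(x^+).
\end{equation}
So $\ker\bM$ corresponds to the functions that vanish on the unbounded segments and take opposite values at glued ends; the condition on the increments is then automatic. On each curve, such a function is a constant multiple of the direction of motion. The constant is zero on the open curve and is free on each loop. This proves the first claim.

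Let $d(y)=\pm1$ be the direction of the open curve at $y$, with $d=0$ off this curve. Let $2\xi(x)$ be its number of forward jumps minus its number of backward jumps at $x$. The increment of $d$ at a port is the number of departures from that port along a segment minus the number of arrivals. It equals $2\xi(x)$ at $x$ and $-2\xi(x)$ at $x-r$. Hence $g_{2\xi}=1-d$, and (\ref{eq:window}) gives $\bM\xi=\one$. Since $\bM$ is symmetric, the number $J=\one^T\xi$ is the same for all solutions of $\bM\xi=\one$. We show by induction on $|X|$ that $J$ is the signature. Both are zero for the empty set.

Add a point $x$ to the right of $X$. Write the new matrix and the vector of the new open curve as
\begin{equation*}
\bM'=\begin{pmatrix}\bM&b\\ b^T&1\end{pmatrix},\qquad \xi'=\begin{pmatrix}\xi''\\ c\end{pmatrix},
\qquad\text{so that}\quad \bM\xi''+cb=\one,\quad b^T\xi''+c=1 .
\end{equation*}
If $b$ is not in the range of $\bM$, then $c=0$ and $J'=J$. The rank increases by two, so by interlacing the signature does not change.

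Suppose that $b=\bM\beta$, and put $s=1-b^T\beta$. The signature changes by the sign of $s$. The vector $\bar\xi=\xi''+c\beta$ satisfies $\bM\bar\xi=\one$ and $\one^T\beta=b^T\bar\xi=1-cs$. Therefore
\begin{equation*}
J'=J+c(1-\one^T\beta)=J+c^2s .
\end{equation*}
This settles the case $s=0$. For $s\ne0$, it remains to show that $s=\pm1$ and $c=1$.

The ones in each column of $\bM'$ are consecutive, so all its minors lie in $\{0,\pm1\}$ \cite[Ch.~19]{schrijver}. Take a nonsingular principal submatrix of $\bM$ of maximal size. Bordering it by $x$ multiplies its determinant by $s$. Hence $s=\pm1$.

Next, the nullity has not changed, and so neither has the number of loops. The new port $x$ lies on the last segment of the old open curve. If $x-r$ lay on a loop, the new gluings would absorb that loop. If the old open curve crossed $x-r$ leftwards, its part between $x-r$ and $x$ would become a new loop. So it crosses $x-r$ rightwards. The new open curve jumps from $(x-r)^-$ to $x^-$, retraces that part, and jumps from $(x-r)^+$ to $x^+$. Thus $c=1$. \hfill$\square$

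\section{Proof of Lemma~\ref{lem:lattice}}

Put $N=2m+1$ and $v=(\pi-\theta)/3\in(0,\pi/3)$.

\subsection{A Markov chain on link patterns}

Mark the points $1,\dots,N$ on the boundary of the cylinder $(\mathbb{R}/N\mathbb{Z})\times(-\infty,0]$. A \emph{link pattern} consists of disjoint curves that join one marked point, the \emph{defect}, to $-\infty$ and pair up the others. Patterns with the same defect and the same pairs are identified. We work in the complex vector space that has the patterns as a basis.

A \emph{diagram} is a family of disjoint curves in a ring $(\mathbb{R}/N\mathbb{Z})\times[0,1]$, whose ends are the marked points of its two boundaries. Given parameters $\eta$ and $\psi$, a diagram acts by being stacked on top of a pattern. Each closed loop is erased and gives a factor $2\cos\eta$. There is also a factor $e^{\psi x}$, where $x$ is the signed horizontal displacement along the curve from the old defect to the new one. The displacement along an arc of a pattern is determined by the pattern, because the arc cannot cross the defect line. The action is thus compatible with stacking and with isotopy.

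Let $e_k$ be the diagram that joins $k$ to $k+1$ on both boundaries and is vertical elsewhere. Let $\rho$ be the relabeling $k\mapsto k-1$, without any factor, so that $\rho^N=1$. The diagram that shifts every strand one step to the right acts as $e^\psi\rho^{-1}$. Put
\begin{equation*}
\cR_k(u)=\sin(\eta-u)+\sin(u)\,e_k,\qquad U=\rho^2\cR_1(v).
\end{equation*}
We call $(\eta,\psi)=(\pi/3,0)$ the \emph{stochastic point}. There $\sin(\eta-u)+\sin u=\sin(\eta+u)$, and
\begin{equation}
\label{eq:markov}
U=\sin(\eta+v)\,\rho^2\big(p+(1-p)e_1\big).
\end{equation}

Apply Lemma~\ref{lem:loops} to the lattice model with $r=N/2$. Cut the line into the cells $[k/2,(k+1)/2]$, $k\in\mathbb{Z}$, and make the gluings site by site, from left to right. At the two ports of a vacant site, the line is simply restored. Just before site $x$ is treated, the cells with exactly one glued end are the $N$ cells between $x-m-1$ and $x-\frac12$. Number them $1,\dots,N$, and number the next two $N+1$ and $N+2$. If $x$ is a node, it joins $1$ to $N+1$ and $2$ to $N+2$. If $x$ is vacant, it joins $1$ to $2$ and $N+1$ to $N+2$. Then the labels decrease by two.

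Draw consecutive cells as vertical strands at consecutive positions of the cylinder. A node then acts as the identity and a vacant site acts as $e_1$. So the connections between the $N$ loose ends form a Markov chain on link patterns, with transition operator $\rho^2(p+(1-p)e_1)$. From any state, $m$ vacant sites lead to the pattern with defect $1$ and pairs $(2,3),\dots,(N-1,N)$. Hence the eigenvalue $1$ of the chain is algebraically simple.

Start from this pattern, and treat $L$ random sites followed by $m$ vacant ones. By Lemma~\ref{lem:loops}, the number of erased loops is the nullity. The index of the defect cell has increased by $2(L+m)$. A jump changes the index by $\pm N$ without horizontal displacement, while any other gluing changes both by the same amount $\pm1$. So the total displacement of the defect is $2(L+m)$ minus $2N$ times the signature. Letting $L\to\infty$, we see that one stationary step closes on average $p\kappa^{(m)}$ loops and moves the defect on average by $2-2Np\varsigma^{(m)}$. In particular, $\kappa^{(m)}$ and $\varsigma^{(m)}$ are rational functions of $p$ without poles in $(0,1)$. It therefore suffices to prove the lemma for all but finitely many $v$.

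For fixed $v$ and $(\eta,\psi)$ near the stochastic point, $U$ has a simple analytic eigenvalue $\Lambda$ that continues the value $\sin(\pi/3+v)$ given by (\ref{eq:markov}). At the stochastic point, its left eigenvector is the sum of the coordinates and its right eigenvector is the stationary law. Since $\partial_\eta(2\cos\eta)=-\sqrt3$ there, first-order perturbation theory gives
\begin{equation}
\label{eq:pert}
\begin{split}
\partial_\eta\log\Lambda&=\frac{\cos(\eta-v)}{\sin(\eta+v)}-\sqrt3\,p\kappa^{(m)}=\frac{\sqrt3}{2}-\frac12\cot(\eta+v)-\sqrt3\,p\kappa^{(m)},\\
\partial_\psi\log\Lambda&=2-2Np\varsigma^{(m)}.
\end{split}
\end{equation}

\subsection{A commuting transfer matrix}

The relations $e_k^2=2\cos\eta\;e_k$ and $e_ke_{k\pm1}e_k=e_k$ imply the Yang--Baxter and inversion identities \cite{baxter},
\begin{equation}
\label{eq:ybe}
\cR_k(a)\cR_{k+1}(a+b)\cR_k(b)=\cR_{k+1}(b)\cR_k(a+b)\cR_{k+1}(a),\qquad
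\cR_k(a)\cR_k(-a)=\sin(\eta+a)\sin(\eta-a).
\end{equation}
They are local, so they may be used inside any diagram.

For parameters $v_1,\dots,v_N$, let $T(u)$ be the weighted sum of the $2^N$ diagrams formed by a ring of $N$ square tiles. Tile $k$ is either of type I, joining left to top and bottom to right, with weight $\sin(\eta-u+v_k)$, or of type II, joining left to bottom and top to right, with weight $\sin(u-v_k)$. Read from its left and bottom sides, the tile is $\cR(u-v_k)$. Read from its bottom and right sides, it is $\cR(\eta-u+v_k)$. Put $\phi(u)=\prod_k\sin(u-v_k)$. We write $O(\phi)$ for a function whose quotient by $\phi$ is holomorphic at the zeros of $\phi$, and similarly $O(1/\phi)$. We need three facts.

\emph{Exchange.} By the first identity in (\ref{eq:ybe}),
\begin{equation}
\label{eq:exch}
\cR_1(v_1-v_2)\,T(u\,|\,v_1,v_2,\dots)=T(u\,|\,v_2,v_1,\dots)\,\cR_1(v_1-v_2).
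\end{equation}

\emph{Inversion.} At $u=v_1$ the first tile is of type I, and at $u=v_1+\eta$ it is of type II. Thus
\begin{equation}
\label{eq:special}
\begin{split}
T(v_1)&=e^{\psi}\sin\eta\;\rho^{-1}\cR_{N-1}(v_1-v_N)\cdots\cR_1(v_1-v_2),\\
T(v_1+\eta)&=e^{-\psi}\sin\eta\;\cR_1(v_2-v_1)\cdots\cR_{N-1}(v_N-v_1)\,\rho .
\end{split}
\end{equation}
Their product is a scalar by (\ref{eq:ybe}). By rotation the same holds at every $v_k$, so that
\begin{equation}
\label{eq:inv}
T(u+\eta)T(u)=\prod_{k=1}^N\sin(\eta+u-v_k)\sin(\eta-u+v_k)+O(\phi).
\end{equation}
This is first obtained for $v_k$ distinct modulo $\pi$. It persists, with multiplicities, when they merge.

\emph{Behavior at infinity.} As $u\to\pm i\infty$, the ratio of the weights of types I and II tends to $\zeta=-e^{\pm i\eta}$, and
\begin{equation}
\label{eq:infty}
T(u)/\phi(u)\longrightarrow\zeta^m\big(\zeta e^{N\psi}+e^{-N\psi}\big).
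\end{equation}
Indeed, consider the two tiles above an innermost arc of a pattern. The choices (I,I), (I,II) and (II,II) give isotopic connections, with total weight $\zeta^2+2\zeta\cos\eta+1=0$. The choice (II,I), of weight $\zeta$, reproduces the arc on top and lets the horizontal line pass under it. Remove the $m$ arcs in this way, one after the other. The remaining tile sends the defect once around the cylinder, to the right with weight $\zeta$ or to the left with weight $1$.

From now on, $v_k=v$ for odd $k$ and $v_k=0$ for even $k$, so that $\phi(u)=\sin^{m+1}(u-v)\sin^m u$. Exchanging $v_1$ and $v_2$ and then rotating by two steps restores this sequence. By (\ref{eq:exch}), $T(u)$ commutes with $U$. The eigenvector of the simple eigenvalue $\Lambda$ is therefore an eigenvector of $T(u)$. Its eigenvalue $t(u)$ is a trigonometric polynomial with frequencies in $\{-N,-N+2,\dots,N\}$, and is analytic in $(\eta,\psi)$. At the stochastic point, summing the coordinates gives $t(u)=\phi(u+\eta)$. Also, $U^m=\rho^{-1}\cR_{N-2}(v)\cdots\cR_3(v)\cR_1(v)$, so (\ref{eq:special}) gives
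\begin{equation}
\label{eq:tv}
t(v)=e^\psi\sin^{m+1}\!\eta\;\Lambda^m .
\end{equation}

Let $\ell^\eta(u)$ and $\ell^\psi(u)$ be the derivatives of $\log t(u)$ in $\eta$ and $\psi$ at the stochastic point. In the rest of this appendix, $\eta=\pi/3$. For a function $F$ of $u$, write $F_j(u)=F(u-2\pi j/3)$, with $j$ modulo $3$. If $F$ is $\pi$-periodic, then $F_j(u)=F(u+j\eta)$. Put $H=\phi'/\phi$.

Call a function $E$ \emph{admissible} if it is a rational function of $e^{2iu}$ and $\phi_1E$ is entire. Both $\ell^\eta$ and $\ell^\psi$ are admissible. Since $0<v<\pi/3$, the functions $\phi_0,\phi_1,\phi_2$ have pairwise disjoint zero sets. Logarithmic differentiation of (\ref{eq:inv}) and (\ref{eq:infty}) gives
\begin{align}
\ell^\eta_0+\ell^\eta_1&=H_1-2H_2+O(\phi), & \ell^\eta(\pm i\infty)&=\tfrac{\sqrt3}{2}\pm\tfrac{iN}{2},\label{eq:leta}\\
\ell^\psi_0+\ell^\psi_1&=O(\phi), & \ell^\psi(\pm i\infty)&=\mp i\sqrt3\,N.\label{eq:lpsi}
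\end{align}
In (\ref{eq:leta}), one term $-H_2$ comes from the argument of $t(u+\eta)$.

\subsection{Solution of the linearized equations}

Consider the trigonometric polynomials with frequencies in $\{-d,-d+2,\dots,d\}\setminus3\mathbb{Z}$. For $d=3m+1$ and for $d=3m+2$, they form a space of dimension $N+1$. Divisibility by $\phi$ imposes $N$ linear conditions. Let $f$ and $g$ be the solutions given by Cramer's rule for these two values of $d$.

Their coefficients are $N\times N$ minors, which are trigonometric polynomials in $v$. No minor vanishes for imaginary $v\ne0$, because a nonzero combination of $N$ real exponentials has at most $N-1$ real zeros, counted with multiplicity. After excluding finitely many $v$, we may thus assume that all these coefficients are nonzero.

The missing frequencies give $f_0+f_1+f_2=g_0+g_1+g_2=0$. It follows that
\begin{equation*}
D=f_0g_1-f_1g_0=f_1g_2-f_2g_1=f_2g_0-f_0g_2
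\end{equation*}
is $2\pi/3$-periodic. Its frequencies are odd and at most $3N$ in absolute value, and $D\sim\mp i\sqrt3\,fg$ as $u\to\pm i\infty$. Since $\phi$ divides $D$, we conclude that $D$ is a nonzero constant times $\sin^{m+1}3(u-v)\,\sin^m3u$. Define the $\pi$-periodic functions
\begin{equation*}
W=\frac{f'g-fg'}{D},\qquad G=\frac{f_0g_2+f_2g_0}{D},\qquad \delta=\frac{W_2-W_1-W_0}{2}.
\end{equation*}
We claim that
\begin{equation}
\label{eq:solution}
\ell^\psi=3NG,\qquad \ell^\eta=-3(\delta+W_0)+\tfrac32(H_0-H_2)-\tfrac12H_1 .
\end{equation}

We first check that the right-hand sides have the required properties. At $\pm i\infty$ we have $G\to\mp i/\sqrt3$, $W\to-1/\sqrt3$ and $H\to\mp iN$. This gives the limits in (\ref{eq:leta}) and (\ref{eq:lpsi}). The function $G$ is admissible, because $\phi_0\phi_2$ divides its numerator, and $G_0+G_1=-2f_0g_0/D=O(\phi)$.

Let $F$ be the second right-hand side in (\ref{eq:solution}). Then $F_0+F_1=H_1-2H_2-3W_0$, and $W_0=O(\phi)$ because $\phi^2$ divides $f'g-fg'$. Substituting $f_2=-f_0-f_1$ and $g_2=-g_0-g_1$ gives
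\begin{equation}
\label{eq:delta}
\delta=\frac{D'}{2D}+\frac{f_1'g_0-f_0g_1'}{D}.
\end{equation}
So the poles of $-3\delta$ and $\frac32H_0$ cancel at the zeros of $\phi$. Hence $F_0$ is regular there, and then so is $F_1$. Since $F_2=O(1/\phi)$, the function $F$ is admissible.

It remains to prove uniqueness. Let $E$ be admissible, with $E_0+E_1=O(\phi)$ and $E(\pm i\infty)=0$. For $P\in\{f^2,fg,g^2\}$, the function
\begin{equation*}
(E_0P_1+E_1P_2+E_2P_0)/D
\end{equation*}
is $2\pi/3$-periodic. Its numerator equals $(E_0+E_1)P_1+E_1(P_2-P_1)+E_2P_0$, and each of these terms is $O(\phi)$. So the function is entire. At $\pm i\infty$, the $E_j$ decay at least like $e^{-2|\operatorname{Im}u|}$, while $P_j/D$ grows at most like $e^{|\operatorname{Im}u|}$. By Liouville's theorem the function vanishes. We obtain three linear equations for $E_0,E_1,E_2$, with the Vandermonde determinant $\pm D^3$. Thus $E=0$, which proves (\ref{eq:solution}).

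\subsection{Deformation in $v$}

Let $\sigma=\operatorname{diag}(1,-1)$ and
$\Phi=\left(\begin{smallmatrix}f_0&f_1\\ g_0&g_1\end{smallmatrix}\right)$.
Let $\mathcal{A}$ and $\mathcal{B}$ be the traceless parts of $(\partial_u\Phi)\Phi^{-1}$ and $(\partial_v\Phi)\Phi^{-1}$. We determine them from three observations.

A shift of $u$ by $2\pi/3$ multiplies $\Phi$ on the right by a constant matrix, and a shift by $\pi$ multiplies it on the left by $\pm\sigma$. So a shift by $\pi/3$ conjugates $\mathcal{A}$ and $\mathcal{B}$ by $\sigma$.

Near $u=v$, the matrix $\Phi$ is a holomorphic invertible matrix times $\operatorname{diag}((u-v)^{m+1},1)$. Near $u=0$ the same holds with $\operatorname{diag}(u^m,1)$. Hence $\mathcal{A}$ has simple poles at $v$ and $0$. We write the residues as $R=h\sigma+O$ and $\tilde R=\tilde h\sigma+\tilde O$, where
\begin{equation}
\label{eq:casimir}
O=\begin{pmatrix}0&b\\ c&0\end{pmatrix},\quad \tilde O=\begin{pmatrix}0&\tilde b\\ \tilde c&0\end{pmatrix},\qquad
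h^2+bc=\frac{(m+1)^2}{4},\quad \tilde h^2+\tilde b\tilde c=\frac{m^2}{4}.
\end{equation}
The matrix $\mathcal{B}$ has a simple pole at $v$ with residue $-R$, and it is regular at $0$.

As $u\to\pm i\infty$, factor the dominant monomials of $f$ and $g$ out of the rows of $\Phi$. What remains is a constant invertible matrix, up to terms of order $e^{-2|\operatorname{Im}u|}$. The two dominant frequencies differ by one. So $\mathcal{A}\to\pm\frac i2\sigma$, and $\mathcal{B}$ tends to a diagonal matrix.

By Liouville's theorem, there is a scalar $\beta=\beta(v)$ such that
\begin{equation}
\label{eq:AB}
\mathcal{A}=3\,\frac{h\cos3(u-v)\,\sigma+O}{\sin3(u-v)}+3\,\frac{\tilde h\cos3u\;\sigma+\tilde O}{\sin3u},\qquad
\mathcal{B}=-3\,\frac{h\cos3(u-v)\,\sigma+O}{\sin3(u-v)}+3\beta\sigma,
\end{equation}
and $h+\tilde h=-1/6$. Put $\Omega=(b\tilde c+\tilde bc)/2$.

We now identify these quantities. The residue of $(\partial_u\Phi)\Phi^{-1}$ at $v$ is $m+1$ times the value there of $D^{-1}(f_0,g_0)^T(g_1,-f_1)$. Hence $h=-\frac{m+1}{2}G(v)$. By (\ref{eq:pert}) and (\ref{eq:tv}), $\ell^\psi(v)=1+m(2-2Np\varsigma^{(m)})=NY_m$. Together with (\ref{eq:solution}), this gives
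\begin{equation}
\label{eq:h}
h=-\frac{(m+1)Y_m}{6},\qquad \tilde h=\frac{(m+1)Y_m-1}{6},\qquad h\tilde h=Z .
\end{equation}

The traceless part of $\Phi^{-1}\partial_u\Phi$ is $\left(\begin{smallmatrix}\delta&W_1\\ -W_0&-\delta\end{smallmatrix}\right)$. Thus $\frac12\operatorname{tr}\mathcal{A}^2=\delta^2-W_0W_1$, where $W_0W_1$ is regular at $v$. By (\ref{eq:delta}), $\delta=\frac{m+1}{2(u-v)}+\delta_*+o(1)$ as $u\to v$, for some $\delta_*$. Comparing the residues of $\frac12\operatorname{tr}\mathcal{A}^2$ at $v$ gives
\begin{equation*}
(m+1)\,\delta_*=\frac{6(\Omega+Z\cos3v)}{\sin3v}.
\end{equation*}
Evaluating (\ref{eq:solution}) at $u=v$, we find
\begin{equation*}
\ell^\eta(v)=-3\delta_*+(m+1)\cot\eta+m\Big(\tfrac32\cot v+\tfrac32\cot(\eta-v)-\tfrac12\cot(\eta+v)\Big).
\end{equation*}
By (\ref{eq:tv}), this also equals $(m+1)\cot\eta+m\,\partial_\eta\log\Lambda$. Using (\ref{eq:pert}) and $3v=\pi-\theta$, we obtain
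\begin{equation*}
\sqrt3\,p\kappa^{(m)}=\frac{\sqrt3}{2}-\frac32\big(\cot v+\cot(\eta-v)\big)+\frac{18(\Omega-Z\cos\theta)}{m(m+1)\sin\theta}.
\end{equation*}
In the notation of the lemma,
\begin{equation}
\label{eq:S}
S=\Omega-Z\cos\theta-\frac{m(m+1)}{4},\qquad \Omega=\frac{m(m+1)}{4}+Z+\Delta .
\end{equation}

Finally, the equality of the mixed derivatives of $\Phi$ gives $\partial_v\mathcal{A}-\partial_u\mathcal{B}=[\mathcal{B},\mathcal{A}]$. Let a dot denote the derivative in $3v$. The residue at $u=v$ reads
\begin{equation*}
\dot R=\Big[(\tilde h\cot3v+\beta)\sigma+\frac{\tilde O}{\sin3v},\,R\Big],
\end{equation*}
that is,
\begin{equation*}
\dot h=\frac{\tilde bc-b\tilde c}{\sin3v},\qquad
\dot b=2(\tilde h\cot3v+\beta)b-\frac{2h\tilde b}{\sin3v},\qquad
\dot c=-2(\tilde h\cot3v+\beta)c+\frac{2h\tilde c}{\sin3v}.
\end{equation*}
The residue at $u=0$ gives the same equations with $R$ and $\tilde R$ exchanged. Therefore
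\begin{equation*}
\dot\Omega=(\tilde h-h)(b\tilde c-\tilde bc)\cot3v=-\dot Z\cos3v=\dot Z\cos\theta .
\end{equation*}
With (\ref{eq:S}), this proves (\ref{eq:lat1}). Moreover, $(\dot h\sin3v)^2=4(\Omega^2-bc\,\tilde b\tilde c)$, and (\ref{eq:casimir}) and (\ref{eq:h}) give
\begin{equation*}
bc\,\tilde b\tilde c=\Big(\frac{m(m+1)}{4}+Z\Big)^2-\Big(\frac{(m+1)\tilde h+mh}{2}\Big)^2
=\Big(\frac{m(m+1)}{4}+Z\Big)^2-\frac{(m+1)^2(Y_m-1)^2}{144}.
\end{equation*}
Substituting (\ref{eq:S}) and dividing by $(m+1)^2/36$ proves (\ref{eq:lat2}). \hfill$\square$

\section{Proof of Theorem~\ref{th:main}}

Consider a Poisson process of intensity $\lambda=\gamma/2$ on the line, with connection radius $1$. In this appendix, $\kappa_-$, $\kappa_0$, $\kappa_+$ denote the numbers of negative, zero and positive eigenvalues of $\bM$ per node, and $\varsigma=\kappa_+-\kappa_-$. We show that they are given by (\ref{eq:kappa}).

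\subsection{Analyticity and lattice approximation}

Let $\Theta(y)$ be one of these counts, or the signature, for a component with $k$ nodes and successive gaps $y\in(0,1]^{k-1}$. Write $|y|$ for the sum of the gaps. Attach each component to its leftmost node. By the ergodic theorem, the value per node in a long interval converges, almost surely and in mean, to
\begin{equation}
\label{eq:series}
e^{-2\lambda}\sum_{k\ge1}\lambda^{k-1}\int_{(0,1]^{k-1}}\Theta(y)\,e^{-\lambda|y|}\,dy .
\end{equation}
Since $|\Theta|\le k$, the $k$th term of the sum is bounded, for complex $\lambda$, by $kB^{k-1}$, where $B=|\lambda|\int_0^1e^{-y\operatorname{Re}\lambda}dy$. On $[0,\infty)$ we have $B=1-e^{-\lambda}<1$. So (\ref{eq:series}) is analytic in a complex neighborhood of $[0,\infty)$.

For the lattice model with $p=\lambda/m$, the corresponding quantity is
\begin{equation*}
(1-p)^{2m}\sum_{k\ge1}p^{k-1}\sum_{y\in\{1,\dots,m\}^{k-1}}\Theta(y/m)\,(1-p)^{|y|-k+1}.
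\end{equation*}
Its terms converge to those of (\ref{eq:series}) as Riemann sums, because $\Theta$ is constant on the cells of a finite hyperplane arrangement. They satisfy the same bound with $B$ replaced by $|p|\sum_{y=1}^m|1-p|^{y-1}$, which tends to $B$ locally uniformly. Hence $\kappa^{(m)}\to\kappa_0$ and $\varsigma^{(m)}\to\varsigma$ locally uniformly in that neighborhood. In particular, $Y_m\to Y:=1-\gamma\varsigma$. Since $\varsigma(0)=1$, we have $Y(0)=1$ and $Y'(0)=-1$.

\subsection{The differential equation}

Near zero, $\theta=\frac{3\sqrt3}{2}p+O(p^2)$ and $q(\theta)=\theta/4+O(\theta^2)$ are analytic functions. Thus, as $m\to\infty$,
\begin{equation*}
m\theta\to\frac{3\sqrt3}{4}\gamma,\qquad \frac{Z}{m^2}\to-\frac{Y^2}{36},\qquad
S\to\frac{\gamma^2}{16}\Big(\kappa_0-\frac38\Big),\qquad
\Delta\to\frac{\gamma^2}{16}\Big(\kappa_0-\frac38+\frac38Y^2\Big).
\end{equation*}
These limits are locally uniform in complex $\gamma$, so the derivatives converge too. Equations (\ref{eq:lat1}) and (\ref{eq:lat2}) become
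\begin{align}
\big(\gamma^2(\kappa_0-\tfrac38)\big)'&=-\tfrac34\gamma Y^2,\label{eq:c1}\\
(\gamma Y')^2-(Y-1)^2&=\tfrac12\gamma^2(9-Y^2)\big(\kappa_0-\tfrac38+\tfrac38Y^2\big).\label{eq:c2}
\end{align}
Integrating (\ref{eq:c1}) gives the formula for $\kappa_0$ in (\ref{eq:kappa}). For small $\gamma$, divide (\ref{eq:c2}) by $9-Y^2$, differentiate, and use (\ref{eq:c1}). This gives
\begin{equation*}
\frac{d}{d\gamma}\,\frac{(\gamma Y')^2-(Y-1)^2}{9-Y^2}=\frac38\gamma^2YY' .
\end{equation*}
Expanding and cancelling the factor $Y'\not\equiv0$ yields (\ref{eq:ode}), which then holds on $[0,\infty)$ by analyticity. So $Y$ is the continuation of the unique power series solution.

\subsection{From the line to the circle}

By interlacing, adding a node increases each of $K_+$ and $K_-$ by $0$ or $1$. Let $E_\pm(L)$ be their expectations for the Poisson process on $[0,L]$. Removing $j$ unit intervals from $[0,j(L+1)]$ leaves $j$ pieces of length $L$ with no edges between them. Hence
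\begin{equation*}
jE_\pm(L)\le E_\pm(j(L+1))\le jE_\pm(L)+j\lambda .
\end{equation*}
Letting $j\to\infty$ shows that $\lambda(L+1)\kappa_\pm$ lies in $[E_\pm(L),E_\pm(L)+\lambda]$. The expectation on a circle of length $L+1$ lies in the same interval, as we see by removing one unit arc.

Take $L+1=1/r_n$ and $\lambda=nr_n$, so that $\gamma=a_n$. Replacing the Poisson number of nodes by $n$ changes the expectation by at most $\sqrt n$. Therefore
\begin{equation*}
|\mathbb{E}K_\pm-n\kappa_\pm(a_n)|\le nr_n+\sqrt n .
\end{equation*}
Moving one node changes $K_\pm$ by at most $1$. The bounded differences inequality \cite{mcdiarmid} gives $P\{|K_\pm-\mathbb{E}K_\pm|>z\sqrt n\}\le2e^{-2z^2}$, which proves (\ref{eq:finite}). The almost sure statement follows from the Borel--Cantelli lemma with $z=n^{1/4}$. \hfill$\square$

\section{Proof of Theorem~\ref{th:conn}}

The nullity per unit length is $\gamma\kappa_0/2$, and adding a node changes the nullity by at most one. Superposing an independent Poisson process shows that $|(\gamma\kappa_0)'|\le1$. By (\ref{eq:c1}),
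\begin{equation*}
Y^2=1-\tfrac43\big(\kappa_0+(\gamma\kappa_0)'\big)\le\tfrac73 .
\end{equation*}
We may thus write $Y=3\sin\chi$, where $|\chi|$ stays below a constant smaller than $\pi/2$. Let dots now denote derivatives in $\tau=\log\gamma$. Equation (\ref{eq:ode}) becomes
\begin{equation}
\label{eq:chi}
\ddot\chi=V(\chi)+\tfrac{27}{32}e^{2\tau}\sin2\chi,\qquad V(\chi)=\frac{(Y-1)(9-Y)}{(9-Y^2)^{3/2}} .
\end{equation}
This has the form $\ddot\chi=Q(\tau)\chi+V$, with $Q\ge ce^{2\tau}$ and $|V|\le C$ for some constants $c,C>0$.

Choose $\tau_0$ with $ce^{2\tau_0}\ge8$. Let $b(\tau)=C_1e^{-2\tau}+\epsilon e^{\tau}$, where $\epsilon>0$ and $C_1>\max(2C/c,\,2e^{2\tau_0})$. For $\tau\ge\tau_0$ we have $Qb-\ddot b\ge Qb/2>C$. The functions $\pm\chi-b$ are negative at $\tau_0$ and near $+\infty$. At a positive maximum, their second derivative would be at least $Qb-C-\ddot b>0$, which is impossible. Letting $\epsilon\to0$ gives $\chi=O(e^{-2\tau})$.

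By (\ref{eq:chi}), $\ddot\chi$ is then bounded, and Taylor's formula with step $e^{-\tau}$ gives $\dot\chi=O(e^{-\tau})$. So $Y=O(\gamma^{-2})$ and $\gamma Y'=O(\gamma^{-1})$. The two expansions now follow from (\ref{eq:c2}) and (\ref{eq:kappa}). Together with (\ref{eq:finite}), they give the almost sure limit.

For the monotonicity, note that $Y\to1$ as $\tau\to-\infty$ and $Y\to0$ as $\tau\to+\infty$. The right-hand side of (\ref{eq:chi}) is negative where $Y\le0$ and positive where $Y\ge1$. So $Y$ has no minimum with $Y\le0$ and no maximum with $Y\ge1$. Hence $0<Y<1$ for $\gamma>0$. In this range, $V'(\chi)$, $\cos2\chi$ and $\sin2\chi$ are positive. The function $\omega=\dot\chi$ tends to zero at both ends and satisfies
\begin{equation*}
\ddot\omega=\big(V'(\chi)+\tfrac{27}{16}e^{2\tau}\cos2\chi\big)\,\omega+\tfrac{27}{16}e^{2\tau}\sin2\chi .
\end{equation*}
It therefore has no nonnegative maximum, so $\omega<0$. Thus $Y$ is strictly decreasing, and $\kappa_0(\gamma)=\frac34\int_0^1t\,(1-Y(\gamma t)^2)\,dt$ is strictly increasing. \hfill$\square$

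\section{Proof of Theorem~\ref{th:lap}}

For $s>0$, put $\mathbf{E}_s=s\bD_\alpha/a_n-\bI$. Then
\begin{equation*}
\hat{\mathcal{L}}(\mathcal{X}_n)-\Big(1+\frac{s}{a_n}\Big)\bI=-\bD_\alpha^{-1/2}\Big(\bM+\mathbf{E}_s+\frac\alpha n\one\one^T\Big)\bD_\alpha^{-1/2}.
\end{equation*}
By Sylvester's law of inertia, the numbers of eigenvalues of $\hat{\mathcal{L}}(\mathcal{X}_n)$ below and above $1+s/a_n$ differ by at most one from the numbers of positive and negative eigenvalues of $\bM+\mathbf{E}_s$, respectively.

Delete the nodes in a fixed arc of length $r_n$, and those for which $|(\bD_\alpha)_{ii}/a_n-1|>\epsilon/2$. Since the degrees are binomial and $a_n\to\infty$, Chebyshev's inequality shows that $o(n)$ nodes are deleted, in probability. By interlacing, all eigenvalue counts change by $o(n)$. Let $\bM_*$ be the remaining principal submatrix of $\bM$. On the remaining nodes, the diagonal entries of $\mathbf{E}_{1-\epsilon}$ lie in $[-2\epsilon,0]$ and those of $\mathbf{E}_{1+\epsilon}$ lie in $[0,2\epsilon]$.

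Let $k$ be the number of eigenvalues $\mu$ of $\bM_*$ with $0<|\mu|\le2\epsilon$. Up to $o(n)$, the number of eigenvalues of $\hat{\mathcal{L}}(\mathcal{X}_n)$ to the left of $I_\epsilon$ lies between $K_+-k$ and $K_+$. The number to the right lies between $K_--k$ and $K_-$.

The ones in each column of $\bM_*$ are consecutive, so all its minors lie in $\{0,\pm1\}$. By the Cauchy--Binet formula, $\det(\bI+\bM_*^2)$ is the sum of their squares, and is thus at most $4^n$. Hence $\prod_\mu\max(1,|\mu|)\le2^n$. The product of the nonzero eigenvalues of $\bM_*$ is a nonzero integer, so $(2\epsilon)^k2^n\ge1$. This gives $k\le n/\log_2(1/(2\epsilon))$. The first claim now follows from Theorem~\ref{th:conn}.

For the DGG, put $J=2\lfloor nr_n\rfloor+1$. Apart from one zero, the eigenvalues of $\hat{\mathcal{L}}(\mathcal{D}_n)$ are
\begin{equation*}
1+\frac{1-\mu_j}{J-1+\alpha},\qquad \mu_j=\frac{\sin(\pi Jj/n)}{\sin(\pi j/n)},\qquad 1\le j\le n-1 .
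\end{equation*}
For large $n$, such an eigenvalue can lie in $I_\epsilon$ only if $|\mu_j|\le2\epsilon$. This forces $Jj/n$ to be within $\epsilon$ of an integer. There are at most $(J+1)(2\epsilon n/J+1)=(2\epsilon+o(1))n$ such indices.

The masses that the two spectra give to $I_\epsilon$ therefore differ by at least $3/8-2\epsilon-o(1)$. The uniform distance between the distribution functions is at least half of this difference, and $\epsilon$ is arbitrary. \hfill$\square$

\end{document}
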